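\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Klin}{K^{\rm lin}}
\newcommand{\neff}{n_{\rm eff}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oW}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-Dimensional Kernel Regression under Covariate Shift:\\
A Short Proof of the Data-Dependent Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
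\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Chen, Liu, Suzuki and Cevher (2024), with one necessary correction. The theorem bounds the variance of importance-weighted kernel ridge regression, for $n\asymp d$, by the capacity of a data-dependent regularized kernel. The existing argument imports the spectral-norm linearization of kernel matrices and adds a tail analysis of the kernel vector. We obtain both from one moment inequality for quadratic forms. The leading constant improves from $8$ to $2$, and no similarity between the training and test covariances is needed. The published statement omits the contribution of the constant part of the kernel, and we show that it is false for very uneven weights. Our bound includes this contribution and holds for all weights. It gives the published inequality verbatim under a condition on the effective sample size whose exponent is optimal.
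\end{abstract}

\section{Introduction}

Under \emph{covariate shift}, a predictor is trained on inputs from a distribution $p$ and evaluated on inputs from another distribution $q$. The usual remedy is \emph{importance weighting} \citep{shimodaira2000}. For a weight function $\ow>0$ and a parameter $\lambda>0$, weighted kernel ridge regression returns
\begin{equation}\label{eq:krr}
\overline f_{\lambda,Z}:=\operatorname*{arg\,min}_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n\ow(x_i)\,(f(x_i)-y_i)^2+\lambda\|f\|_\cH^2\Big\}.
\end{equation}

\citet{chen2024} study this estimator for kernels $h(\ip{x}{x'}/d)$ when the sample size $n$ is proportional to the dimension $d$. Their main result, Theorem~4.4, says that the weights act on the variance ${\sf V}$ as a data-dependent regularizer. In notation recalled below, it asserts that for large $d$, with probability at least $1-\delta-2d^{-2}$,
\begin{equation}\label{eq:target}
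{\sf V}\le\frac{8\sigma^2\|\Sigma_q\|}{d}\,
\cN\Big(\frac{XX^\top}{d}+\frac{\lambda n}{\beta}\oW^{-1};\frac\gamma\beta\Big)
+\frac{8\sigma^2}{\gamma^2}\,d^{-\vartheta}\log^{4(1+\epsilon)}d,
\end{equation}
where $\vartheta:=4\theta_q-1-2c_{pq}\in(0,1)$. Much of the work behind \eqref{eq:target} lies in quoted results of \citet{liang2020}, which adapt a long argument of \citet{elkaroui2010}. This leads to the following question:
\begin{center}
\emph{How little is needed to prove the variance bound from scratch?}
\end{center}
We show that two textbook facts about sub-Gaussian vectors and some linear algebra suffice.

\subsection{Contributions}
\begin{itemize}
\item We give a complete proof of the variance bound in about two pages, including the linearization of the kernel matrix; see Theorem~\ref{thm:var}. All approximation errors come from one moment estimate for the quadratic feature $xx^\top-\Sigma$. The proof has no truncation, entrywise union bound, decoupling or explicit formula for mixed moments.
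\item We show that \eqref{eq:target} cannot be proved for unrestricted weights. It can fail even when $\ow=dq/dp$; see Proposition~\ref{prop:false}. Theorem~\ref{thm:var} supplies the missing term. It implies \eqref{eq:target} as printed whenever $\E_p\ow^2\lesssim d^{1-\vartheta}$, and this exponent cannot be increased. It also implies \eqref{eq:target} for arbitrary weights whenever the capacity is at least $d^\vartheta$; see Corollary~\ref{cor:printed}.
\item As a complement, we prove in a few lines the bias bound of \citet{chen2024} for arbitrary $\lambda$; see Proposition~\ref{prop:bias}.
\end{itemize}

\subsection{Related works}

\paragraph{High-dimensional kernel regression}
\citet{liang2020} obtained the prototype of \eqref{eq:target} for interpolation, and \citet{liu2021} added a ridge penalty. We keep their idea of comparing the inverse kernel matrix with the inverse of its linearization. The proof of \citet{chen2024}, the only one we know for the weighted case, has three further ingredients: spectral-norm linearization, uniform concentration of all inner products (Propositions~A.2 and~A.1 of \citealp{liang2020}), and an integrated Bernstein tail bound for the kernel vector. We prove the first, do not need the second, and replace the third by a one-line moment bound. \citet{liang2020} already noted that sub-Gaussian data give a remainder of order $1/d$ up to logarithms.

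\paragraph{Covariate shift}
Weighted kernel regression in fixed dimension is analyzed by \citet{ma2023} and \citet{gogolashvili2023}. The effective sample size in our extra term is that of \citet{kish1965}. Its role under covariate shift is studied by \citet{polo2020}.

\paragraph{Random matrix theory}
The entrywise Taylor expansion, and the use of a fourth trace moment for its quadratic term, are due to \citet{elkaroui2010}. He evaluates that moment case by case, using explicit formulas and concentration for truncated variables. \citet{kaushik2025} give a simpler route through decoupling and the noncommutative Khintchine inequality, which leaves a correlation matrix to be estimated. Closest to our Lemma~\ref{lem:gram} is a kernel estimate in the appendix of \citet{young2026}, where the terms with four distinct indices are also controlled through a covariance operator. We do not claim this device as new. In the form used here, it needs only the norm of that operator, the dimension of the feature space and H\"older's inequality.

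\paragraph{Notations}
We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^k}:=(\E|\xi|^k)^{1/k}$. Matrices carry the Frobenius inner product, and $\one$ is the all-ones vector. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the fixed quantities in Section~\ref{sec:assum}. They do not depend on $n$, $d$, $\lambda$ or the weights.

\paragraph{Organization}
Sections~\ref{sec:setting} and~\ref{sec:assum} fix the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Problem Settings}\label{sec:setting}

{\bf Data generation process:}
The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim p$ on $\cX\subseteq\R^d$, $\E[y_i\mid x_i]=f_\rho(x_i)$ and $\operatorname{Var}(y_i\mid x_i)\le\sigma^2$. The matrix $X\in\R^{n\times d}$ has rows $x_i^\top$, and $G:=XX^\top/d$. The test point $x\sim q$ lies in $\cX$ and is independent of the sample.

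\medskip\noindent{\bf Re-weighting:}
The weight function is normalized by $\E_p\ow=1$. With $\ow_i:=\ow(x_i)$, put
\[
\oW:=\operatorname{diag}(\ow_i),\qquad D:=\lambda n\oW^{-1},\qquad
\neff:=\frac{(\sum_i\ow_i)^2}{\sum_i\ow_i^2}.
\]

\noindent{\bf Kernel and estimator:}
The space $\cH$ has reproducing kernel $K(x,x')=h(\ip{x}{x'}/d)$. Write $K:=[K(x_i,x_j)]_{ij}$ for the kernel matrix and $k(x):=[K(x_i,x)]_i$ for the kernel vector. The solution of \eqref{eq:krr} is $\overline f_{\lambda,Z}(x)=k(x)^\top(K+D)^{-1}y$.

\section{Assumptions}\label{sec:assum}

\begin{assumption}[Data]\label{as:data}
We have $n\asymp d$. For $\mu\in\{p,q\}$, a sample from $\mu$ has the form $\Sigma_\mu^{1/2}z$, where $\Sigma_\mu\succ0$ and $\|\Sigma_\mu\|\lesssim1$. The coordinates of $z$ are i.i.d., with mean $0$, variance $1$ and sub-Gaussian norm bounded uniformly in $d$.
\end{assumption}

Let $\tau:=\Tr(\Sigma_p)/d$.

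\begin{assumption}[Kernel]\label{as:h}
The function $h$ is $C^3$, with $h''>0$, on a fixed compact interval $J$ whose interior contains $[0,\sup_d\tau]$. Moreover $h(0)\ge0$, $h'(0)>0$, and $|h(t)|\lesssim1+t^2$ for all $t=\ip{x}{x'}/d$ with $x,x'\in\cX$.
\end{assumption}

\noindent{\bf Remark:}
These are hypotheses of \citet{chen2024}. Their neighborhood of $0$ must contain $[0,\tau]$, since they apply Taylor's formula there to show $\gamma>0$. The growth condition follows from their standing bound $K(x,x)\le\kappa$.

They also assume $\|z\|_\infty\lesssim d^{2/(8+m_\mu)}$ and $\Tr(\Sigma_p^{-1}\Sigma_q)/d\lesssim d^{c_{pq}}$, where $\theta_\mu:=\frac12-\frac2{8+m_\mu}$ and $0\le c_{pq}<2\theta_q-\frac12$. We use neither condition. For us these parameters only specify the numbers $\theta_p<\frac12$ and $\vartheta\in(0,1)$.

\section{Main results}\label{sec:main}

Assumptions~\ref{as:data} and~\ref{as:h} are in force throughout.

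\subsection{Bias-variance decomposition}

Let $\overline f_{\lambda,X}$ be the estimator computed from the noiseless labels $f_\rho(x_i)$. Given $X$, the noise variables are independent and centered. Hence $\E_{y|X}\|\overline f_{\lambda,Z}-f_\rho\|_{L^2(q)}^2={\sf B}^2+{\sf V}$, where ${\sf B}:=\|\overline f_{\lambda,X}-f_\rho\|_{L^2(q)}$ and
\begin{equation}\label{eq:V}
{\sf V}:=\E_{y|X}\|\overline f_{\lambda,Z}-\overline f_{\lambda,X}\|_{L^2(q)}^2
\le\sigma^2\,\E_q\|(K+D)^{-1}k(x)\|^2 .
\end{equation}
Equality holds when the noise variance is exactly $\sigma^2$.

\subsection{Expansion of high dimensional kernels}

Set $\beta:=h'(0)$, $a:=h''(0)/2$ and $g(t):=h(t)-h(0)-\beta t$. El Karoui's linearized matrix is
\[
\Klin:=\alpha\one\one^\top+\beta G+\gamma I,\qquad
\alpha:=h(0)+a\,\frac{\Tr(\Sigma_p^2)}{d^2},\qquad \gamma:=g(\tau).
\]
Taylor's formula gives $\gamma\asymp\tau^2\lesssim1$. The only part of $K-\Klin$ that cannot be bounded entry by entry is a Gram matrix with its diagonal removed. The first lemma handles it. Both lemmas are proved in Appendix~\ref{app:approx}.

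\begin{lemma}\label{lem:gram}
Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors in $\R^m$ with finite fourth moments, and let $S:=\E\,Y_1Y_1^\top$. Put $H_{ij}:=\ip{Y_i}{Y_j}$ for $i\ne j$ and $H_{ii}:=0$. Then
\[
\E\|H\|^4\le n^4m\|S\|^4+2n^3\,\E\ip{Y_1}{Y_2}^4 .
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
We have $\E\|K-\Klin\|^4\lesssim\gamma^2/d+1/d^2$.
\end{lemma}

\subsection{Variance estimation}

The capacity of a matrix $A\succeq0$ is $\cN(A;b):=\Tr[(A+bI)^{-2}A]$. We abbreviate the capacity in \eqref{eq:target} by $\cN:=\cN(G+D/\beta;\gamma/\beta)$. The following theorem is proved in Appendix~\ref{app:var}.

\begin{theorem}[Variance]\label{thm:var}
With probability at least $1-C/(\gamma^2d)$ over $X$, simultaneously for all $\lambda>0$ and all positive weights,
\begin{equation}\label{eq:main}
{\sf V}\le\frac{2\sigma^2\|\Sigma_q\|}{d}\,\cN
+\frac{C\sigma^2}{\gamma^2}\Big(\frac1d+\frac1{\max\{\cN,\neff\}}\Big).
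\end{equation}
If $h(0)=0$, the last fraction can be omitted.
\end{theorem}

In the proof of \citet{chen2024}, ``large $d$'' includes the requirement
\begin{equation}\label{eq:large}
d^{-\theta_p}\big(\delta^{-1/2}+\log^{(1+\epsilon)/2}d\big)\le\gamma/2 .
\end{equation}
We use the same convention, so $\gamma$ may tend to zero as fast as it may there.

\begin{corollary}[The published inequality]\label{cor:printed}
Fix $\delta\in(0,1)$ and $\epsilon>0$. Let $d$ be sufficiently large and satisfy \eqref{eq:large}. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:target} is true for all $\lambda$ and all weights with $\max\{\cN,\neff\}\ge d^\vartheta/\log^4d$.
\item[(ii)] For a given weight function with $\E_p\ow^2=O(d^{1-\vartheta})$, inequality \eqref{eq:target} is true for all $\lambda$.
\end{enumerate}
\end{corollary}

\noindent{\bf Remark:}
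Part (ii) includes all bounded weights. Part (i) includes arbitrary weights whenever $\cN/d$, the leading quantity in \eqref{eq:target}, stays away from zero. The next result shows that a restriction of this kind is unavoidable. It is proved, along with the corollary, in Appendix~\ref{app:printed}.

\begin{proposition}[The extra term is necessary]\label{prop:false}
Let $n=d$ and $h=\exp$, let $p$ be uniform on $\cX=[-\sqrt3,\sqrt3]^d$, let $\lambda=6e^9$, and let the noise variance be $\sigma^2=1$. In each case below, all hypotheses of \citet[Theorem~4.4]{chen2024} hold with $c_{pq}=0$, and \eqref{eq:target} fails with probability tending to one.
\begin{enumerate}
\item[(a)] $q=p$, any $m_q>0$, any $b\in(0,\vartheta)$, and a suitable $\ow$ with $\E_p\ow^2\asymp d^{1-b}$.
\item[(b)] $\ow=dq/dp$ for a suitable $q$ with $\Sigma_q=I$, and $m_q=72$.
\end{enumerate}
\end{proposition}

\noindent{\bf Remark:}
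The cause is Lemma~4.3 of \citet{chen2024}. Following \citet{liang2020}, it approximates $k(x)$ by $\beta Xx/d$ and leaves out $h(0)\one$, a vector of norm $h(0)\sqrt n$. This vector accounts for the cost of fitting an intercept. Without weights we have $\neff=n$, and the omission does not affect the final bound.

\subsection{Bias estimation}

\begin{proposition}[Bias under arbitrary $\lambda$]\label{prop:bias}
Suppose that $f_\rho\in\cH$, $K(x,x)\le\kappa$ and $w:=dq/dp\le W_{\max}$. Let $W:=\operatorname{diag}(w(x_i))$. With probability at least $1-2\delta$, for all $\lambda$ and $\ow$,
\[
{\sf B}^2\le\|f_\rho\|_\cH^2\Big(\frac{\Tr(\Klin W)}n+\kappa W_{\max}\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{CW_{\max}}{\sqrt{\delta d}}\Big).
\]
\end{proposition}

\noindent{\bf Remark:}
The first term in parentheses is the intrinsic bias of \citet[Theorem~4.5]{chen2024}. The other two are dominated by summands of their re-weighting bias, whose remaining summands are not needed. Their statement has ${\sf B}$ on the left, but the quantity estimated in their proof is ${\sf B}^2/\|f_\rho\|_\cH^2$, as here. The proof is in Appendix~\ref{app:bias}.

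\section{Conclusion}\label{sec:concl}

The data-dependent variance bound follows from a moment inequality for quadratic forms, the bound $\|X\|\lesssim\sqrt d$ and linear algebra. The published inequality holds unless both the capacity and the effective sample size are small. In that case the variance of the intercept must be added. Like the original theorem, ours concerns inner-product kernels. We have not revisited the bias bound for well-chosen $\lambda$, which \citet{chen2024} deduce from \citet{gogolashvili2023} without the high-dimensional expansion.

\appendix
\section{Proofs}\label{app}

We quote two standard facts. The first is the moment form of the Hanson--Wright inequality \citep[Theorem~1.1]{rudelson2013}. For $z$ as in Assumption~\ref{as:data}, a deterministic matrix $A$ and $1\le k\le8$, it gives $\|z^\top Az-\Tr A\|_{L^k}\lesssim\|A\|_F$. Thus, for $x\sim\mu\in\{p,q\}$,
\begin{equation}\label{eq:hw}
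\|x^\top Ax-\Tr(A\Sigma_\mu)\|_{L^k}\lesssim\|\Sigma_\mu^{1/2}A\Sigma_\mu^{1/2}\|_F\lesssim\|A\|_F .
\end{equation}
Taking $A=vv^\top$ and $A=I$, and using $\|\Sigma_\mu\|_F\le\Tr\Sigma_\mu$, we get
\begin{equation}\label{eq:mom}
\|\ip xv^2\|_{L^k}\lesssim\|v\|^2,\qquad \big\|\|x\|^2\big\|_{L^k}\lesssim\Tr\Sigma_\mu .
\end{equation}
The second fact is that an $n\times d$ matrix with independent, centered, uniformly sub-Gaussian entries has norm $\lesssim\sqrt n+\sqrt d+t$ with probability at least $1-2e^{-t^2}$ \citep[Theorem~4.4.5]{vershynin2018}. Thus
\begin{equation}\label{eq:X}
\|X\|^2\lesssim d\quad\text{with probability at least }1-2e^{-d}.
\end{equation}

\subsection{Approximation}\label{app:approx}

For every $t=\ip x{x'}/d$ with $x,x'\in\cX$,
\begin{equation}\label{eq:taylor}
|g(t)|\lesssim t^2,\qquad|g(t)-at^2|\lesssim|t|^3,\qquad|g(t)-\gamma|\lesssim\tau|t-\tau|+|t-\tau|^2 .
\end{equation}
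On $J$ this is Taylor's formula, with $|g'(\tau)|\lesssim\tau$. Outside $J$ it follows from $|g(t)|\lesssim1+t^2$, since $|t|$ and $|t-\tau|$ are then bounded below.

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
We have $\|H\|^4\le\Tr H^4=\sum H_{ij}H_{jk}H_{kl}H_{li}$, where cyclically adjacent indices are distinct. If all four indices are distinct, the summand equals $\Tr(Y_iY_i^\top\,Y_jY_j^\top\,Y_kY_k^\top\,Y_lY_l^\top)$. By independence its mean is $\Tr S^4\le m\|S\|^4$. Otherwise $i=k$ or $j=l$. There are at most $2n^3$ such summands, and by H\"older's inequality each has mean at most $\E\ip{Y_1}{Y_2}^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $Y_i:=(x_ix_i^\top-\Sigma_p)/d$, viewed as a vector in $\R^{d^2}$. Then \eqref{eq:hw} reads
\begin{equation}\label{eq:Y}
\|\ip{Y_i}{A}\|_{L^k}\lesssim\|A\|_F/d .
\end{equation}
The case $k=2$ gives $\|S\|\lesssim d^{-2}$. Since $\|Y_2\|_F\le\|x_2\|^2/d+\tau$, conditioning on $Y_2$ and using \eqref{eq:mom} gives $\|\ip{Y_1}{Y_2}\|_{L^4}\lesssim\tau/d$. Lemma~\ref{lem:gram} with $m=d^2$ therefore yields
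\[
\E\|H\|^4\lesssim d^{-2}+\tau^4/d .
\]

It remains to bound $F:=K-\Klin-aH$. Put $\xi_i:=\ip{Y_i}{\Sigma_p/d}$ and $s:=\Tr(\Sigma_p^2)/d^2\lesssim1/d$. For $i\ne j$ we have $G_{ij}^2=\ip{Y_i+\Sigma_p/d}{Y_j+\Sigma_p/d}=H_{ij}+\xi_i+\xi_j+s$. Hence
\[
F_{ij}=g(G_{ij})-aG_{ij}^2+a(\xi_i+\xi_j)\quad(i\ne j),\qquad F_{ii}=g(G_{ii})-\gamma-as .
\]
Conditioning on $x_j$ in \eqref{eq:mom} gives $\|G_{ij}^2\|_{L^6}\lesssim1/d$. By \eqref{eq:Y}, we have $\|\xi_i\|_{L^4}\lesssim d^{-3/2}$ and $\|G_{ii}-\tau\|_{L^8}=\|\ip{Y_i}{I}\|_{L^8}\lesssim d^{-1/2}$. So \eqref{eq:taylor} gives
\begin{equation}\label{eq:F}
\|F_{ij}\|_{L^4}\lesssim d^{-3/2}\quad(i\ne j),\qquad\|F_{ii}\|_{L^4}\lesssim\tau d^{-1/2}+d^{-1}.
\end{equation}
Bound the off-diagonal part of $F$ by its Frobenius norm and the diagonal part by its largest entry in absolute value. By Cauchy--Schwarz,
\[
\E\|F\|^4\lesssim n^2\sum_{i\ne j}\E F_{ij}^4+\sum_i\E F_{ii}^4\lesssim d^{-2}+\tau^4/d .
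\]
Since $\tau^4\asymp\gamma^2$, the lemma follows.
\end{proof}

\subsection{Variance}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We may assume $\gamma^2d\ge1$, since otherwise the claim is empty for $C\ge1$. By Lemma~\ref{lem:lin}, Markov's inequality and \eqref{eq:X}, with probability at least $1-C/(\gamma^2d)$,
\[
\|K-\Klin\|\le\gamma/4\qquad\text{and}\qquad\|X\|^2\lesssim d .
\]
This event involves neither $\lambda$ nor the weights. Fix $X$ in it, and put
\[
B:=\beta G+\gamma I+D,\qquad L:=\Klin+D=B+\alpha\one\one^\top .
\]
Then $\cN=\beta\Tr[B^{-2}(\beta G+D)]$. From $L\succeq\gamma I$ and $L\succeq\beta G$ we get
\begin{equation}\label{eq:L}
\|L^{-1}\|\le\frac1\gamma,\qquad\|L^{-1}X\|^2=d\,\|L^{-1}GL^{-1}\|\le\frac d{\beta\gamma}.
\end{equation}
In the identity $(K+D)^{-1}=(I+L^{-1}(K-\Klin))^{-1}L^{-1}$, the first factor has norm at most $4/3$. Write
\[
k(x)=\frac\beta dXx+r(x)+h(0)\one,\qquad r_i(x):=g(\ip{x}{x_i}/d).
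\]
Then \eqref{eq:V} and the inequality $(b_1+b_2+b_3)^2\le\frac98b_1^2+18b_2^2+18b_3^2$ give
\begin{equation}\label{eq:split}
\frac{\sf V}{\sigma^2}\le\frac{2\beta^2\|\Sigma_q\|}{d^2}\|L^{-1}X\|_F^2+\frac{32}{\gamma^2}\,\E_q\|r(x)\|^2+32\,h(0)^2\|L^{-1}\one\|^2 .
\end{equation}

\emph{Linear part.} If $v\perp X^\top B^{-1}\one$, then $LB^{-1}Xv=Xv$, that is, $L^{-1}Xv=B^{-1}Xv$. Compute the Frobenius norm in an orthonormal basis of $\R^d$ containing $d-1$ such vectors. With \eqref{eq:L}, this gives
\[
\frac{\beta^2}d\|L^{-1}X\|_F^2\le\frac{\beta^2}d\big(\|B^{-1}X\|_F^2+\|L^{-1}X\|^2\big)
\le\beta^2\Tr(B^{-2}G)+\frac\beta\gamma\le\cN+\frac\beta\gamma .
\]

\emph{Nonlinear part.} By \eqref{eq:taylor}, \eqref{eq:mom} and $\|x_i\|\le\|X\|$,
\[
\E_q\|r(x)\|^2\lesssim d^{-4}\sum_i\E_q\ip x{x_i}^4\lesssim d^{-4}\sum_i\|x_i\|^4\lesssim1/d .
\]
This proves the theorem when $h(0)=0$.

\emph{Constant part.} Let $u:=(\gamma I+D)^{-1}\one$, so that $u_i=\ow_i/(\gamma\ow_i+\lambda n)$, and let $\hat u:=u/\one^\top u$. Then $Lu=(1+\alpha\one^\top u)\one+\beta Gu$, and so
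\[
L^{-1}\one=\frac{u-\beta L^{-1}Gu}{1+\alpha\one^\top u}.
\]
We have $0\le h(0)\le\alpha$ and $\|L^{-1}G\|\le\|L^{-1}X\|\|X\|/d\lesssim\gamma^{-1/2}$. Therefore
\[
h(0)^2\|L^{-1}\one\|^2\lesssim\|\hat u\|^2/\gamma .
\]
We bound $\|\hat u\|^2$ in two ways. First, $u_i\le1/\gamma$ and $\one^\top u=\Tr(\gamma I+D)^{-1}\ge\Tr B^{-1}\ge\cN/\beta$. Hence $\|\hat u\|^2\le\beta/(\gamma\cN)$.

Second, let $\hat w_i:=\ow_i/\sum_j\ow_j$. Both $\hat w_i/\hat u_i$ and $\hat w_i+\hat u_i$ are ordered in the same way as the $\ow_i$. So there is a number $c$ with $(\hat w_i-\hat u_i)(\hat w_i+\hat u_i-c)\ge0$ for all $i$. Summing over $i$ gives $\|\hat u\|^2\le\|\hat w\|^2=1/\neff$.

Inserting the three parts into \eqref{eq:split} and using $\gamma\lesssim1$ proves \eqref{eq:main}.
\end{proof}

\subsection{Range of validity of the published inequality}\label{app:printed}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
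By \eqref{eq:large}, the failure probability in Theorem~\ref{thm:var} is at most $C\delta d^{2\theta_p-1}$, which is below $\delta/2$ for large $d$. Under the condition in (i), the parenthesis in \eqref{eq:main} is at most $2d^{-\vartheta}\log^4d$. Since $2C\le8\log^{4\epsilon}d$ for large $d$, this gives \eqref{eq:target}.

For (ii), the inequalities of Chebyshev and Markov give $\sum_i\ow_i\ge n/2$ and $\sum_i\ow_i^2\le n\,(\E_p\ow^2)\log d$, except with probability $O(d^{-\vartheta})+1/\log d\le\delta/2$. In that case, for large $d$,
\[
\neff\ge\frac{n}{4\,(\E_p\ow^2)\log d}\ge\frac{d^\vartheta}{\log^4d},
\]
and the argument for (i) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Here $\Sigma_p=I$, $\beta=1$ and $\gamma=e-2$. With $\kappa=e^3$ we have $1/\kappa\le K(x,x')\le\kappa$ on $\cX$, and $\lambda=6\kappa^3$. The coordinates are bounded, so all positive $m_p,m_q$ are admissible.

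Suppose that $\sum_i\ow_i\le2n$. Then $\cN\le\Tr D^{-1}\le2/\lambda$, so the right side of \eqref{eq:target} is $O(d^{-\vartheta}\log^{4(1+\epsilon)}d)$. For any $x\in\cX$, the vector $\ell:=(K+D)^{-1}k(x)$ satisfies
\[
\lambda n\,\ell_i=\ow_i\,\big(k_i(x)-(K\ell)_i\big).
\]
Summing absolute values gives $\lambda\|\ell\|_1\le2\kappa(1+\|\ell\|_1)$, so $\|\ell\|_1\le1/(2\kappa^2)$. Hence $|(K\ell)_i|\le1/(2\kappa)$ and $\ell_i\ge\ow_i/(2\kappa\lambda n)$. The equality case of \eqref{eq:V} yields
\[
{\sf V}\gtrsim n^{-2}\sum_i\ow_i^2 .
\]

(a) Choose a set $A\subset\cX$ with $p(A)=d^{b-1}$. Let $\ow=\frac12(1+d^{1-b})$ on $A$ and $\ow=\frac12$ elsewhere. With probability tending to one, $A$ contains between $d^b/2$ and $2d^b$ sample points. Then $\sum_i\ow_i\le2n$, $\neff\asymp d^b$ and ${\sf V}\gtrsim d^{-b}$. As $b<\vartheta$, this contradicts \eqref{eq:target}.

(b) Let $\varphi$ be the cubic Legendre polynomial for $[-\sqrt3,\sqrt3]$, normalized by $\E\varphi^2=1$ under the uniform law. It is odd, orthogonal to $1,t,t^2$, and bounded by $\sqrt7$. Define $\eta>0$ by $(1+\eta^2)^d=d^{1/5}$, and put
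\[
\ow(x):=\prod_{j=1}^d\big(1+\eta\varphi(x(j))\big),\qquad dq:=\ow\,dp .
\]
For large $d$ we have $\ow>0$, and $q$ has i.i.d.\ coordinates of mean $0$ and variance $1$. Moreover $\E_p\ow^2=d^{1/5}$ and $\E_p\ow^4\le(1+6\eta^2+7\eta^4)^d\le d^{6/5}$. By Chebyshev's inequality, with probability tending to one, $\sum_i\ow_i\le2n$ and $\sum_i\ow_i^2\ge nd^{1/5}/2$. Thus ${\sf V}\gtrsim d^{-4/5}$, whereas $m_q=72$ gives $\vartheta=9/10$.
\end{proof}

\subsection{Bias}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The operator $Tf:=\frac1n\sum_i\ow_if(x_i)K(\cdot,x_i)$ is positive semidefinite on $\cH$. Hence $\overline f_{\lambda,X}-f_\rho=-\lambda(T+\lambda)^{-1}f_\rho$ has $\cH$-norm at most $\|f_\rho\|_\cH$. The reproducing property gives
\[
{\sf B}^2\le\|f_\rho\|_\cH^2\,\E_qK(x,x)=\|f_\rho\|_\cH^2\,\E_p[w(x)K(x,x)] .
\]
By Hoeffding's inequality, with probability at least $1-\delta$ the last expectation is at most
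\[
\frac{\Tr(KW)}n+\kappa W_{\max}\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Finally, $|\Tr((K-\Klin)W)|/n\le W_{\max}\cdot\frac1n\sum_i|F_{ii}|$. By \eqref{eq:F} this average has $L^2$-norm $\lesssim d^{-1/2}$, so it is at most $C/\sqrt{\delta d}$ with probability at least $1-\delta$.
\end{proof}

\end{document}
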